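# A SHARP MSE ANALYSIS OF FULLY OVERFITTED DECISION TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One-step estimation of the Mean Squared Error (MSE) handles an overfitted model by supposing that its MSE is twice the noise variance $\sigma^2$, as it is for the nearest neighbor rule. We ask what replaces the constant 2 for fully grown decision trees in $\mathbb R^d$, whose splits may depend on the labels in any way. Existing bounds for such trees diverge with the sample size. We show that, for Gaussian noise and any atomless input distribution, the memorized noise asymptotically costs at most $(2\log d+14)\sigma^2$, and that $2\log d$ is sharp. For an arbitrary noise law we determine the worst-case cost up to absolute constants. Finite variance does not keep it bounded. The exact condition is $\mathbb E[\varepsilon^2\log\log(e^e+\varepsilon^2)]<\infty$ for uniform inputs with $d\ge2$, and $\mathbb E[\varepsilon^2\log(e+\varepsilon^2)]<\infty$ for arbitrary inputs with $d\ge3$. As an application, unpruned CART has asymptotically bounded MSE on additive models.

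## 1 INTRODUCTION

When labels arrive late, the MSE of a deployed model $f$ must be estimated without them. Anonymous (n.d.) trains a check model $h$ and reports

$$\widehat{\mathrm{MSE}}(f;h)=2\,\mathbb E\big[(h(x)-f(x))^2\big].\tag{1}$$

Remark 3 of that paper uses the factor 2 to cover overfitting. If $f$ interpolates the training data, its prediction is treated as a second draw of the label. Its MSE is then about $2\sigma^2$, and so is Eq. (1) when $h$ is close to the regression function.

The supporting experiment, in Appendix B.2 of that paper, uses a decision tree with a scalar input. A fully grown tree on the line with midpoint thresholds is exactly the nearest neighbor rule. In higher dimensions, however, the labels determine the partition, and noisy labels may receive large leaves. How far from $2\sigma^2$ can the MSE then be? Even its boundedness is unclear. For $n$ samples with Gaussian noise, the obvious bound on the excess MSE is the largest squared noise value, about $2\sigma^2\log n$.

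In this paper, we answer the question for all splitting rules at once. We make three contributions.

- We bound the probability mass of every set of leaves in every fully grown tree. For Gaussian noise this replaces $2\log n$ by $2\log d$, which is sharp.
- We give matching upper and lower bounds for every noise law, and obtain the exact moment conditions for bounded MSE.
- We bound the MSE of unpruned CART on additive models and identify the error of Eq. (1) on fully grown trees.

## 2 PRELIMINARY

This section states the problem and reviews earlier results.

### 2.1 Problem formulation

Let $(x_i,y_i)_{i=1}^n$ be i.i.d. copies of $(x,y)$, where $x=(x^{(1)},\dots,x^{(d)})$ has an atomless distribution $\mu$ on $\mathbb R^d$. We write $y=u(x)+\varepsilon$, with $\mathbb E[\varepsilon\mid x]=0$ and $\sigma^2=\mathbb E\varepsilon^2\in(0,\infty)$. As in the analysis of Anonymous (n.d.), operational and training inputs have the same distribution. Thus $\mathrm{MSE}(f)=\sigma^2+\|f-u\|^2$, where $\|\cdot\|$ is the norm of $L^2(\mu)$. A subscript $n$ on a measure, norm or inner product denotes its empirical version.

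A tree recursively splits $\mathbb R^d$ by tests $x^{(j)}\le t$. It is *fully grown* if every leaf contains exactly one training input. Let $\mathcal T_n$ be the set of these trees. For $T\in\mathcal T_n$, let $L_i$ be the leaf containing $x_i$, and let $f_T=y_i$ on $L_i$. The cost of the memorized noise is

$$V(T):=\sum_{i=1}^n\mu(L_i)\,\varepsilon_i^2 .$$

If $u$ is constant, then exactly

$$\mathrm{MSE}(f_T)=\sigma^2+V(T),\qquad \widehat{\mathrm{MSE}}(f_T;u)=2V(T).\tag{2}$$

Section 3.3 treats nonconstant $u$. By Eq. (2), the factor 2 is correct precisely when $V(T)=\sigma^2$.

**Definition 1 (Overfitting constant problem).** For fixed $d$ and a fixed law of $(x,\varepsilon)$, determine the behavior as $n\to\infty$ of
$$\overline V_n:=\sup_{T\in\mathcal T_n}V(T),\qquad \underline V_n:=\inf_{T\in\mathcal T_n}V(T).$$

Both are measurable, since rational thresholds suffice. A threshold is a *midpoint* if it lies halfway between the nearest inputs of its node on the two sides. We describe the noise by
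$$G(t):=\Pr(\varepsilon^2>t),\qquad Q(s):=\inf\{t\ge0:G(t)\le s\},$$
so that $Q(s)>t$ if and only if $s<G(t)$. The letters $c,C$ denote positive absolute constants that may change between lines, and $o_p(1)$ tends to zero in probability.

### 2.2 Related works

Three lines of work are relevant.

**Risk of interpolating models.** The constant 2 for nearest neighbor regression is due to Cover (1968). Both that argument and the theory of Stone (1977) use weights that do not depend on the labels. Mallinar et al. (2022) call overfitting *tempered* when the limiting excess risk is positive and finite. Such behavior has been proved for shortest programs (Manoj & Srebro, 2023) and, depending on the loss, for univariate ReLU networks (Joshi et al., 2024). Arnould et al. (2023) prove consistency of interpolating forests whose splits ignore the labels.

**Risk bounds for adaptive trees.** Uniform bounds for label-dependent partitions (Lugosi & Nobel, 1996; Wager & Walther, 2015; Klusowski & Tian, 2024) pay at least a factor $\log n$ per leaf. The recent estimation term of Xu et al. (2026) has order $L\log(nd)/n$ for $L$ leaves, and diverges at $L=n$. We know of no published bound that stays finite for fully grown trees with arbitrary splits. Our Lemma 1 counts partitions through the sizes of the children, as Leboeuf et al. (2020) do. We apply this count to a subset of the leaves, at a cost independent of the size of the surrounding tree.

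**Empty boxes.** Hinrichs et al. (2020) and Litvak & Livshyts (2022) bound the largest empty box among uniform random points. That box has volume at least of order $(\log n)/n$, so bounding each leaf by it also gives a divergent estimate. We control many leaves jointly. Our Lemma C is a local version of the approximating family of Litvak & Livshyts.

## 3 PROPOSED BOUNDS

We first derive a distribution-free bound, then establish its sharpness, and finally allow a nonconstant signal. Omitted proofs are in the Appendix.

### 3.1 Upper bounding the mass of leaves

Let $\mathcal U_k$ be the family of all unions of $k$ leaves of a single tree, which may have any size.

**Lemma 1.** On any $N$ points, $\mathcal U_k$ picks out at most $(4d)^k\binom{N+3dk}{3dk}$ subsets.

The logarithm of this count involves $\log(N/(dk))$ rather than $\log N$. Put $\psi(t):=t\log(e/t)$ for $0<t\le1$, with $\psi(0)=0$ and $\psi(t)=1$ for $t>1$.

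**Theorem 2.** With probability at least $1-1/n$, every $T\in\mathcal T_n$ and every $I\subseteq\{1,\dots,n\}$ satisfy

$$\sum_{i\in I}\mu(L_i)\le\psi\Big(\frac{128\,d\,|I|}{n}\Big).\tag{3}$$

**Remark 3.** The event in Theorem 2 involves only the inputs. Hence any fraction $\eta$ of the labels, even one chosen adversarially together with the tree, supplies the predictions on a set of mass at most $\psi(128d\eta)$. Axis alignment is essential. For uniform inputs on a circle, oblique splits can cut off all inputs but one in leaves of arbitrarily small total mass.

Applying Eq. (3) to the level sets of the noise gives the following.

**Corollary 4.** For every $\mu$, and for noise that may depend on $x$,

$$\overline V_n\le\int_0^1Q\Big(\frac{s}{128d}\Big)\log\frac1s\,\mathrm ds+o_p(1),\qquad
\underline V_n\ge\int_0^1Q\Big(1-\frac{s}{128d}\Big)\log\frac1s\,\mathrm ds-o_p(1).$$

The second integral is positive whenever $\Pr(\varepsilon=0)=0$.

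### 3.2 Theoretical analysis of sharpness

In this subsection, $\varepsilon$ is independent of $x$. We begin with Gaussian noise.

**Theorem 5.** Let $\varepsilon\sim\mathcal N(0,\sigma^2)$.

(a) For every $d$ and $\mu$,
$$c\,d^{-2}\sigma^2-o_p(1)\le\underline V_n\le\overline V_n\le(2\log d+14)\sigma^2+o_p(1).$$

(b) If $\mu$ is uniform on $[0,1]^d$ and $d\ge C$, there are $T_n^+,T_n^-\in\mathcal T_n$ with midpoint thresholds such that
$$V(T_n^+)\ge(2\log d-C\log\log d)\sigma^2-o_p(1),\qquad V(T_n^-)\le Cd^{-1/3}\sigma^2+o_p(1).$$

For constant $u$ and large $d$, the ratio $\mathrm{MSE}/\sigma^2$ therefore ranges from nearly 1 to about $2\log d$. Even with the ideal check model $h=u$, Eq. (1) can report almost zero or almost twice the true MSE.

For general noise, define

$$w_1(s):=\log\frac es,\qquad w_2(s):=\log\log\frac{e^e}{s},\qquad \mathcal I_j:=\int_0^1Q(s/d)\,w_j(s)\,\mathrm ds .$$

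A change of variables in Corollary 4 gives $\overline V_n\le128\,\mathcal I_1+o_p(1)$ for every $\mu$.

One distribution attains this order for all noise laws. For $d\ge3$, draw $t\in[0,1]$, $l\in\{1,\dots,\lfloor(d-1)/2\rfloor\}$ and $\omega\in\{-1,1\}$ uniformly and independently. Let $\mu_{\rm seg}$ be the law of the point with

$$x^{(1)}=t,\qquad x^{(2l)}=\omega(1+t),\qquad x^{(2l+1)}=\omega(2-t),$$

and all other coordinates zero. It is supported on $2\lfloor(d-1)/2\rfloor$ segments.

**Theorem 6.** In each case below, $\overline V_n$ converges in probability to a constant $v\in(0,\infty]$.

(a) If $d\ge3$ and $\mu=\mu_{\rm seg}$, then $c\,\mathcal I_1\le v\le C\,\mathcal I_1$.

(b) If $d\ge2$ and $\mu$ is uniform on $[0,1]^d$, then $c\,\mathcal I_2\le v\le C\,\mathcal I_2$.

The constants $c,C$ depend neither on $d$ nor on the noise law.

**Corollary 7.** (a) For $d\ge3$, $\overline V_n$ is bounded in probability for every $\mu$ if and only if $\mathbb E[\varepsilon^2\log(e+\varepsilon^2)]<\infty$.

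(b) For $d\ge2$ and uniform $\mu$, it is bounded in probability if and only if $\mathbb E[\varepsilon^2\log\log(e^e+\varepsilon^2)]<\infty$. If this moment is infinite, there are $T_n\in\mathcal T_n$ with midpoint thresholds such that $V(T_n)\to\infty$ in probability.

### 3.3 Practical consequence: CART and the one-step estimator

A tree may ignore the signal, for example by splitting only on an irrelevant coordinate. We therefore need a condition on its first levels. Let $\Pi_K$ denote averaging over the training inputs in each cell of the tree truncated at depth $K$. A sequence $T_n\in\mathcal T_n$ *resolves* $u$ if, for each $\eta>0$, there is a $K$ such that $\Pr(\|u-\Pi_Ku\|_n^2\le\eta)\to1$.

Unpruned CART (Breiman et al., 1984) splits every node containing at least two inputs so as to maximize the decrease of the training squared error. We allow arbitrary tie-breaking.

**Theorem 8.** (a) If $u$ is bounded and $(T_n)$ resolves $u$, then $\|f_{T_n}-u\|=\sqrt{V(T_n)}+o_p(1)$.

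(b) Unpruned CART resolves every $u(x)=\sum_j u_j(x^{(j)})$ whose components have bounded variation.

In particular, for such additive models with independent Gaussian noise, and for every $\mu$,

$$(1+cd^{-2})\sigma^2-o_p(1)\le\mathrm{MSE}(f_{\rm CART})\le(2\log d+15)\sigma^2+o_p(1).$$

**Remark 9.** In the setting of Theorem 8(a), suppose that $\mathcal I_1<\infty$ and that the check model satisfies $\|h-u\|=o_p(1)$. Since $V(T_n)$ is bounded in probability, Eq. (1) has absolute error $|V(T_n)-\sigma^2|+o_p(1)$. This error can be removed by evaluating one of its two copies on the training inputs:
$$\|h-f_{T_n}\|_n^2+\|h-f_{T_n}\|^2 .$$
If also $\|h-u\|_n=o_p(1)$, the first term tends to $\sigma^2$ by interpolation. The sum is then consistent for the MSE and still uses a single check model.

## 4 EXAMPLES

The following examples are analytical; we report no simulations.

### 4.1 Scalar inputs

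Let $\mu$ be uniform on $[0,1]$, with independent noise. Midpoint thresholds make the leaf masses independent of the noise, so $V\to\sigma^2$ and the factor 2 is correct. With free thresholds, each gap can go to either adjacent input. Hence $\overline V_n\to\mathbb E\max(\varepsilon_1^2,\varepsilon_2^2)\le2\sigma^2$ in probability. Finite variance thus suffices on the line, whereas it fails in the square.

### 4.2 Common noise laws

Table 1 evaluates Theorems 5 and 6.

**Table 1:** Limit of $\overline V_n/\sigma^2$. Asymptotic notation refers to $d\to\infty$ for a fixed noise law.

| Noise | Uniform, $d\ge2$ | $\mu_{\rm seg}$, $d\ge3$ |
|---|---|---|
| Gaussian | $(2+o(1))\log d$ | $\Theta(\log d)$ |
| Laplace | $\Theta(\log^2d)$ | $\Theta(\log^2d)$ |
| Student $t_\nu$, $\nu>2$ | $\Theta(d^{2/\nu})$ | $\Theta(d^{2/\nu})$ |
| $G(t)\sim1/(t\log^2t)$ | finite | $\infty$ |
| $G(t)\sim1/(t\log t\,(\log\log t)^2)$ | $\infty$ | $\infty$ |

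All five laws have finite variance.

## 5 CONCLUSION

We studied the constant that one-step MSE estimation assigns to overfitted models. For fully grown trees with Gaussian noise, its worst-case value is $(2+o(1))\log d$. For general noise we found its order and the exact conditions under which it is finite.

Our extremal trees are built for the purpose, and we do not claim that CART attains either extreme. The exact constant of CART, the best-case exponent in Theorem 5, and the worst input distribution in the plane are not determined here.

## REFERENCES

Anonymous. A one-step MSE estimation of models in production. Manuscript under double-blind review, n.d.

M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47, 1993.

L. Arnould, C. Boyer, and E. Scornet. Is interpolation benign for random forest regression? In *AISTATS*, 2023.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

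L. Breiman, J. Friedman, R. Olshen, and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

T. Cover. Estimation by the nearest neighbor rule. *IEEE Transactions on Information Theory*, 14, 1968.

A. Hinrichs, D. Krieg, R. Kunsch, and D. Rudolf. Expected dispersion of uniformly distributed points. *Journal of Complexity*, 61, 2020.

N. Joshi, G. Vardi, and N. Srebro. Noisy interpolation learning with shallow univariate ReLU networks. In *ICLR*, 2024.

J. Klusowski and P. Tian. Large scale prediction with decision trees. *Journal of the American Statistical Association*, 119, 2024.

J.-S. Leboeuf, F. LeBlanc, and M. Marchand. Decision trees as partitioning machines to characterize their generalization properties. In *NeurIPS*, 2020.

A. Litvak and G. Livshyts. New bounds on the minimal dispersion. *Journal of Complexity*, 72, 2022.

G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *Annals of Statistics*, 24, 1996.

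N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin, and P. Nakkiran. Benign, tempered, or catastrophic: Toward a refined taxonomy of overfitting. In *NeurIPS*, 2022.

N. Manoj and N. Srebro. Shortest program interpolation learning. In *COLT*, 2023.

C. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5, 1977.

S. Wager and G. Walther. Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388, 2015.

Z. Xu, S. Ghosh, and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.

## APPENDIX

## A MISSING PROOFS

We use three standard facts.

**(F1)** Suppose that a class $\mathcal A$ picks out at most $S$ subsets of any $2n$ points. With probability at least $1-\delta$, all $A\in\mathcal A$ satisfy $\mu(A)-\mu_n(A)\le\sqrt{\beta\mu(A)}$, where $\beta=\frac4n\log\frac{4S}\delta$ (Anthony & Shawe-Taylor, 1993; Boucheron et al., 2005, Theorem 5.1). In particular, $\mu(A)\le2\mu_n(A)+\beta$.

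**(F2)** For integrable $\phi(x,y)$, the empirical means of $\phi(x,y)\mathbf 1_B(x)$ converge almost surely to their expectations, uniformly over axis-parallel boxes $B$.

**(F3)** Let $W_b$ be i.i.d. integrable variables, independent of weights $p_b\ge0$. If $\sum_bp_b\to1$ and $\max_bp_b\to0$ in probability, then $\sum_bp_bW_b\to\mathbb EW_1$ in probability. This follows by truncation and Chebyshev's inequality.

### A.1 Proof of Lemma 1

*Proof.* Given $k$ leaves, retain only the splits having a chosen leaf on each side. They form a tree with $k$ cells, which we call the *skeleton*. Each cell contains one chosen leaf. There are at most $4^{k-1}d^{k-1}$ choices for the shape and split coordinates of the skeleton.

Each chosen leaf is a box $\prod_j(a_j,b_j]$, with infinite endpoints allowed. Cut it out of its cell by $2d$ splits in a fixed order. The resulting tree has $q=(2d+1)k\le3dk$ leaves. Its shape, its split coordinates and the positions of the chosen leaves are determined by the shape and coordinates of the skeleton.

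Now specify how many of the $N$ points fall in each of the $q$ leaves. This determines the partition of the points from the root down, since a left child receives the prescribed number of points with the smallest split coordinate. There are $\binom{N+q-1}{q-1}\le\binom{N+3dk}{3dk}$ possible count vectors. ∎

### A.2 Proof of Theorem 2

*Proof.* Let $k=|I|\ge1$ and $a=n/(dk)$. The claim is trivial unless $a\ge128$. In that case, Lemma 1 with $N=2n$ gives
$$\log S\le k\log(4d)+3dk\log\big(e(1+2a/3)\big)\le dk(4.39+3\log a).$$
Since $t\log(n/t)$ increases on $[1,n/e]$, we also have $\log n\le dk\log a$.

Apply (F1) to $\mathcal U_k$ with $\delta=n^{-2}$. The set $A=\bigcup_{i\in I}L_i$ contains exactly $k$ inputs, so
$$n\mu(A)\le dk(26+20\log a)\le128\,dk\Big(1+\log\frac a{128}\Big)=n\,\psi(128/a).$$
Here we used $26+20\log128<128$. A union bound over $k\le n$ completes the proof. ∎

### A.3 Proof of Corollary 4

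*Proof.* Let $G_n(t)$ be the fraction of indices with $\varepsilon_i^2>t$, and put $\kappa=128d$. We have

$$V(T)=\int_0^\infty\sum_{i:\,\varepsilon_i^2>t}\mu(L_i)\,\mathrm dt.\tag{4}$$

Apply Eq. (3) to each index set and its complement. With probability at least $1-1/n$, all $T\in\mathcal T_n$ satisfy
$$\int_0^\infty\phi_-(G_n(t))\,\mathrm dt\le V(T)\le\int_0^\infty\phi_+(G_n(t))\,\mathrm dt,$$
where $\phi_+(a)=\psi(\kappa a)$ and $\phi_-(a)=1-\psi(\kappa(1-a))\le a$. Since $\psi(a)=\int_0^1\mathbf 1_{s<a}\log(1/s)\,\mathrm ds$, Fubini's theorem identifies $\int\phi_\pm(G)$ with the two stated integrals.

We may assume that $\int\phi_+(G)<\infty$ when proving the upper bound. Dominated convergence gives $\mathbb E\int(\phi_\pm(G)-\phi_\pm(G_n))_+\to0$. For $\phi_-$, this proves the lower bound. The function $\phi_+$ is concave, so $\mathbb E\phi_+(G_n(t))\le\phi_+(G(t))$. Therefore $\mathbb E\int(\phi_+(G_n)-\phi_+(G))_+\to0$ as well, which proves the upper bound. ∎

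### A.4 Proof of Theorem 5

*Proof.* Take $\sigma=1$.

(a) The Gaussian tail and density bounds give $Q(s)\le2\log(1/s)$ and $Q(1-s)\ge\pi s^2/2$. In Corollary 4, the upper integral is at most $2\log(128d)+4<2\log d+14$. The lower integral is at least $\pi/(18(128d)^2)$.

(b) Fix $2\le M\le d/\log^2d$. Sort the inputs by their first coordinate, and use midpoint splits to form slabs of $M$ consecutive inputs. The largest slab width tends to zero in probability. An incomplete last slab is grown arbitrarily and contributes $o_p(1)$.

In a complete slab, let $z_0$ be the input with the largest squared noise for $T_n^+$, or the smallest for $T_n^-$. List the others as $z_1,\dots,z_{M-1}$ in order of their first coordinate.

For $k=M-1,\dots,1$, we split $z_k$ from $z_0,\dots,z_{k-1}$ as follows. Consider the coordinates $j\ge2$ in which $z_k$ is the largest of these $k+1$ points. Choose the one whose second largest value is closest to 1, call this distance $\tau_k$, and split at the midpoint. This removes at most a fraction $\tau_k$ of the slab. If there is no such coordinate, put $\tau_k=1$ and finish the slab with arbitrary midpoint splits. In either case the leaf of $z_0$ occupies a fraction at least $1-\tau$ of the slab, where $\tau=\sum_k\tau_k$.

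For $t\le1/k$, a given coordinate has $z_k$ largest and at least two values above $1-t$ with probability at least
$$\frac1{k+1}\binom{k+1}2t^2(1-t)^{k-1}\ge\frac{kt^2}6 .$$
Hence $\Pr(\tau_k>t)\le e^{-(d-1)kt^2/6}$ in this range. Integrating and summing gives, for large $d$,
$$\mathbb E\tau\le C\sqrt{M/d}+Me^{-(d-1)/(6M)}\le C\sqrt{M/d}.$$

The variable $\tau$ is independent of the noise and of the first coordinates. The average of the returned squared noise over the slab is at least $(1-\tau)\max_i\varepsilon_i^2$ for $T_n^+$, and at most $\min_i\varepsilon_i^2+\tau\max_i\varepsilon_i^2$ for $T_n^-$. These bounds are i.i.d. across slabs and independent of the widths, so (F3) applies.

For $M$ standard Gaussians, $\mathbb E\max_i\varepsilon_i^2=2\log M+O(\log\log M)$ and $\mathbb E\min_i\varepsilon_i^2=O(M^{-2})$. Taking $M=\lfloor d/\log^2d\rfloor$ for $T_n^+$ and $M=\lceil d^{1/6}\rceil$ for $T_n^-$ gives the claim. ∎

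### A.5 Proof of Theorem 6

We need four lemmas. In the first two, $\mu$ is either distribution of the theorem.

**Lemma A.** $\overline V_n$ converges in probability to $v:=\sup_M\mathbb E\overline V_M$.

*Proof.* Fix $M$, and note that $\mathbb E\overline V_M\le M\sigma^2$. For both distributions, $\mu$ conditioned on a slab $a<x^{(1)}<b$ is the image of $\mu$ under increasing homeomorphisms of the separate coordinates. Such maps carry trees to trees.

Sort the inputs by their first coordinate and call every $(M+1)$-th one a separator. Given the separators, each slab ending at a separator contains $M$ independent draws from its conditional distribution, independently of the other slabs. Give each separator an arbitrarily thin leaf, and optimize within each slab. This shows that $\overline V_n\ge\sum_bp_bW_b$, where the $W_b$ are i.i.d. copies of $\overline V_M$, independent of the widths $p_b$.

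By (F3), $\overline V_n\ge\mathbb E\overline V_M-o_p(1)$ for every $M$. This settles the case $v=\infty$. If $v<\infty$, it gives $\mathbb E(v-\overline V_n)_+\to0$. Together with $\mathbb E\overline V_n\le v$, this implies $\mathbb E|\overline V_n-v|\to0$. ∎

Put $\ell(R)=\log R$ for $\mu_{\rm seg}$, and $\ell(R)=\log\log R$ for the uniform distribution.

**Lemma B.** There is an absolute constant $R_0$ with the following property. Let $R\ge R_0$, let $n\ge n_0(d,R)$, and let $z$ lie in the support of $\mu$. With probability at least $1/2$ over $n-1$ independent inputs, some closed box contains $z$, contains none of these inputs, lies in the slab $|x^{(1)}-z^{(1)}|\le dR/n$, and has mass at least $c\,d\,\ell(R)/n$.

*Proof.* Fix an interval $J\subseteq[0,1]$ of length $dR/n$ containing $z^{(1)}$, and work in the slab $x^{(1)}\in J$.

*Segments.* A box can meet each segment in a separately prescribed parameter interval. Indeed, the constraints $\omega x^{(2l)}\le1+\beta$ and $\omega x^{(2l+1)}\le2-\alpha$ select $t\in[\alpha,\beta]$ on the segment $(l,\omega)$ and do not cut any other segment.

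Each segment has mass at least $R/n$ in the slab. Choose on it $N=\lfloor2R/\log R\rfloor$ nonoverlapping intervals of mass $(\log R)/(2n)$. Their counts converge to independent Poisson variables as $n\to\infty$. Hence the probability that none is empty tends to $(1-R^{-1/2})^N$, which is below $1/8$ for large $R$.

At least $d/4$ segments do not contain $z$. By Markov's inequality, with probability at least $1/2$, at least half of them have an empty interval. Choose one such interval on each of those segments, and the single parameter $z^{(1)}$ on every other segment. The resulting box has mass at least $d\log R/(16n)$.

*Uniform distribution.* Rescale the slab to the unit cube. With probability at least $7/8$ it contains at most $N=\lfloor8dR\rfloor$ inputs. It therefore suffices to find, with probability at least $5/8$, a box containing $z$ that avoids $N$ uniform points and has volume at least $c(\log\log R)/R$.

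For $\lambda\in[0,\infty)^d$, obtain $B(\lambda)$ by shrinking the $j$-th side of the cube toward $z^{(j)}$ by the factor $e^{-\lambda_j}$. Its volume is $e^{-\|\lambda\|_1}$, and $B(\lambda)\cap B(\lambda')=B(\lambda\vee\lambda')$. Set
$$p=\lfloor d/2\rfloor+1,\qquad a=\frac{\log\log R}{2304R},\qquad r=\sqrt{\log(1/a)}.$$
Consider the simplex of vectors $\lambda\ge0$ supported on the first $p$ coordinates with $\|\lambda\|_1=r^2$. Choose a maximal subset with pairwise $\ell_1$-distances at least $2r$, and let $\mathcal B$ be the corresponding family of boxes. Each box has volume $a$, and two distinct boxes overlap in volume at most $ae^{-r}$.

The $\ell_1$-balls of radius $2r$ around the chosen vectors cover the simplex. Projecting onto $p-1\ge d/3$ coordinates and comparing volumes gives, for large $R$,
$$|\mathcal B|\ge(r/4)^{p-1}\ge(\log R)^{d/9}.$$

Reveal the first $p$ coordinates of the points one point at a time, maintaining a nonempty subfamily of $\mathcal B$. Let $\alpha_i$ be the fraction of current boxes containing the $i$-th point. If $\alpha_i\le1/2$, discard those boxes. Otherwise, *skip* the point. If the current family has size $m$, then conditionally on the past,
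$$\mathbb E\alpha_i=a,\qquad\mathbb E\alpha_i^2\le a(e^{-r}+1/m).$$

With probability at least $7/8$, we have $\sum_i\alpha_i\le8Na\le(d/36)\log\log R$. Since $1-\alpha\ge e^{-2\alpha}$ on $[0,1/2]$, the family then always has at least $(\log R)^{d/18}\ge(\log R)^{1/9}$ members. The expected number of points skipped while it has at least $(\log R)^{1/9}$ members is at most
$$4Na\big(e^{-r}+(\log R)^{-1/9}\big)\le d/800$$
for $R\ge R_0$. Thus, with probability at least $3/4$, at most $d/100$ points are skipped. Every surviving box avoids all the other points.

If $d<100$, no point is skipped and we are done. Otherwise there are at least $d/4$ unused coordinates. For a skipped point and an unused coordinate $j$, the value of $\lambda_j$ beyond which the point leaves the box is a standard exponential variable. These variables are independent of each other and of the process so far.

Exclude each skipped point through its cheapest unused coordinate. The required increase of $\|\lambda\|_1$ has conditional mean at most $(d/100)(4/d)=0.04$, so it is below 1 with probability at least $0.96$. We obtain an empty box of volume at least $a/e$ with probability at least $3/4-0.04>5/8$. ∎

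For the remaining lemmas, $\mu$ is uniform and $d\ge2$.

**Lemma C.** Let $\Gamma\subseteq[0,1]^d$ be a box of positive volume, $z\in\Gamma$, and $\Lambda\ge1$. There is a family of at most $(11\Lambda)^{2d}$ boxes, including the empty set, with the following property. Every box $L$ with $z\in L\subseteq\Gamma$ and $\mu(L)\ge e^{-\Lambda}\mu(\Gamma)$ contains a member of volume at least $\mu(L)/(2e)$.

*Proof.* Rescale $\Gamma$ to the unit cube. Let the $j$-th side of $L$ have left endpoint $a_j$ and length $l_j$. Put $k_j=\lceil d\log(1/l_j)\rceil$ and $b_j=e^{-k_j/d}$, so that $e^{-1/d}l_j\le b_j\le l_j$. Since $\sum_jk_j\le2d\Lambda$, there are at most $(3e\Lambda)^d$ vectors $(k_j)$.

Round $a_j$ up to a multiple $a_j'$ of $b_j/(2d)$. The open box with left endpoints $a_j'$ and side lengths $(1-\frac1{2d})b_j$ lies in $L$ and has volume at least $\mu(L)/(2e)$.

The endpoint $a_j$ lies in $[z^{(j)}-2b_j,z^{(j)}]\cap[0,1-b_j]$. This interval has length at most
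$$\min(2b_j,1-b_j)\le3b_j(1-b_j)\le3b_jk_j/d.$$
So $a_j'$ takes at most $6k_j+2$ values. By the AM–GM inequality, $\prod_j(6k_j+2)\le(14\Lambda)^d$. The total count is at most $(42e\Lambda^2)^d+1\le(11\Lambda)^{2d}$. ∎

**Lemma D.** Let $\Phi(t)=\int_0^{\min(t,1)}w_2(s)\,\mathrm ds$. For every fixed $I\subseteq\{1,\dots,n\}$,
$$\mathbb E\sup_{T\in\mathcal T_n}\sum_{i\in I}\mu(L_i)\le C\,\Phi(d|I|/n).$$

*Proof.* Put $k=|I|$ and $t=dk/n$. Since $w_2\ge1$, we may assume $0<t\le1/2$. Condition on $(x_i)_{i\in I}$, and intersect all cells with the cube.

Given $T$, take the skeleton of $(L_i)_{i\in I}$. We enclose each of its nodes in a closed box whose volume is a positive multiple of $1/k$. The root receives the cube. Suppose that a node's box has volume $m/k$ and that its split leaves volume $\theta/k$ of this box on the left. Then $0\le\theta<m$, since both sides contain an input. Give the left child the left portion of volume $(\lfloor\theta\rfloor+1)/k$, and the right child the right portion of volume $(m-\lfloor\theta\rfloor)/k$.

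Each split adds exactly $1/k$ to the sum of the volumes. The final boxes $\Gamma_i\supseteq L_i$ therefore have volumes $m_i/k$, where the $m_i$ are positive integers with sum $2k-1$. The shape, the split coordinates and these integers determine every box. As in Lemma 1, the shape and coordinates also determine which $x_i$, $i\in I$, belongs to which cell. Hence $(\Gamma_i)_{i\in I}$ lies in a family of at most $(4d)^k4^k$ systems that does not depend on the other inputs.

Apply Lemma C to $\Gamma_i$ and $x_i$ with $\Lambda_i=\log(e^em_i/t)$. If $\mu(L_i)\ge d/n$, it supplies a box $B_i\subseteq L_i$. Otherwise take $B_i=\emptyset$. By concavity,
$$\sum_{i\in I}\log\Lambda_i\le k\log\log(2e^e/t)\le2k\,w_2(t).$$
So the union $\bigcup_iB_i$ belongs to a fixed family of size
$$N\le\exp\big(Cdk\,w_2(t)\big).$$

This union has volume at least $(\sum_{i\in I}\mu(L_i)-t)/(2e)$, and it avoids the other $n-k\ge n/2$ inputs. A union bound gives
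$$\Pr\Big(\sup_T\sum_{i\in I}\mu(L_i)>t+2e\xi\Big)\le Ne^{-n\xi/2}\qquad(\xi>0).$$
Integrating, the expectation is at most $t+4e(1+\log N)/n\le Ct\,w_2(t)\le C\Phi(t)$. ∎

*Proof of Theorem 6.* Lemma A gives the convergence.

*Upper bounds.* Case (a) follows from Corollary 4. In case (b), condition on the noise and apply Lemma D in Eq. (4). Since $\Phi$ is concave, for every $n$,
$$\mathbb E\overline V_n\le C\int_0^\infty\mathbb E\,\Phi(d\,G_n(t))\,\mathrm dt\le C\int_0^\infty\Phi(d\,G(t))\,\mathrm dt=C\,\mathcal I_2 .$$

*Lower bounds.* Represent $\varepsilon_i^2=Q(s_i/d)$, where the $s_i$ are i.i.d. uniform on $(0,d)$ and independent of the inputs. Let $s_0=\min(2^{-10},R_0^{-2})$. For $s_i\le s_0$, put
$$R_i=s_i^{-1/2},\qquad S_i=\{x:|x^{(1)}-x_i^{(1)}|\le dR_i/n\}.$$
Call such an index *good* if $S_i$ meets no $S_j$ with $s_j<s_i$, and there is a box $B_i$ as in Lemma B for $z=x_i$ and $R=R_i$.

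If $s_j<s_i$ and the slabs meet, then $|x_j^{(1)}-x_i^{(1)}|\le2dR_j/n$. Given $(x_i,s_i)$, the first condition therefore fails with probability at most
$$n\int_0^{s_i}\frac{4d\,s^{-1/2}}n\,\frac{\mathrm ds}d=8\sqrt{s_i}\le\frac14 .$$
By Lemma B, $i$ is good with conditional probability at least $1/4$ once $n\ge n_0(d,R_i)$.

The slabs of good indices are disjoint, so splits in the first coordinate separate them. While the node of a good $x_i$ contains another input, that input lies outside the closed box $B_i$, and some split separates it from $B_i$. Make that split, and grow all other nodes arbitrarily. This produces $T\in\mathcal T_n$ with $L_i\supseteq B_i$ for every good $i$.

Taking expectations and applying Fatou's lemma gives
$$v\ge c\int_0^{s_0}Q(s/d)\,\ell(s^{-1/2})\,\mathrm ds .$$
On $(0,s_0]$ we have $\ell(s^{-1/2})\ge c\,w_j(s)$, with $j=1$ in case (a) and $j=2$ in case (b). The function $Q(s/d)w_j(s)$ is nonincreasing, so its integral over $(0,s_0]$ is at least $s_0\mathcal I_j$. Hence $v\ge c\,\mathcal I_j$. ∎

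### A.6 Proof of Corollary 7

*Proof.* By monotonicity, $\int_0^1Qw_j\le\mathcal I_j\le d\int_0^1Qw_j$. Put $g_1(t)=\log(e+t)$ and $g_2(t)=\log\log(e^e+t)$.

Markov's inequality gives $Q(s)\le\sigma^2/s$, so $g_j(Q(s))/w_j(s)$ is bounded. Conversely, $w_j(s)\le Cg_j(Q(s))$ wherever $Q(s)\ge s^{-1/2}$, and $s^{-1/2}w_j(s)$ is integrable. Thus $\mathcal I_j<\infty$ if and only if $\mathbb E[\varepsilon^2g_j(\varepsilon^2)]<\infty$. Corollary 4 and Theorem 6 now give both equivalences.

Finally, move every threshold of a tree to its midpoint. The partition of the inputs is unchanged, and the distance from $x_i$ to each threshold on its path shrinks by at most a factor 2. Under the uniform distribution, every leaf retains at least $2^{-d}$ times its former mass. So $V$ decreases by at most a factor $2^d$, and divergence is preserved. ∎

### A.7 Proof of Theorem 8

*Proof.* Let $|u|\le b$.

(a) Define $\tilde u=u(x_i)$ on $L_i$. Then $\|f_{T_n}-\tilde u\|^2=V(T_n)$, so it suffices to show that $\|\tilde u-u\|=o_p(1)$.

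Fix $\eta>0$ and the corresponding $K$. Let $g=\Pi_Ku$, viewed as a function constant on each of at most $2^K$ boxes. Since $|g|\le b$, (F2) applied to $1$, $u$ and $u^2$ gives $\|g-u\|^2\le\eta+o_p(1)$.

With probability tending to one, at most $\sqrt\eta\,n$ indices satisfy $(u(x_i)-g(x_i))^2>\sqrt\eta$. Since $g$ is constant on each leaf, Theorem 2 then gives
$$\|\tilde u-g\|^2=\sum_i\mu(L_i)\big(u(x_i)-g(x_i)\big)^2\le\sqrt\eta+4b^2\psi(128d\sqrt\eta).$$
Letting $\eta\to0$ proves the claim.

(b) We use the total variation argument of Klusowski & Tian (2024). Let $A$ be the sum of the total variations of the $u_j$, and put $r_k=y-\Pi_ky$. For a cell $\Gamma$ of the tree truncated at depth $k$, let $\Delta_\Gamma$ be the decrease of the empirical squared error produced by its split, or zero if it is a leaf. Optimality of the split gives
$$|\langle r_k,\mathbf 1_{\Gamma\cap H}\rangle_n|\le\sqrt{\Delta_\Gamma\,\mu_n(\Gamma)}$$
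for every axis-parallel half-space $H$.

On the sample, $u$ is a constant plus a combination of such half-space indicators, with coefficients of absolute sum at most $A$. Also, $r_k$ sums to zero on each cell. Summing over cells and applying the Cauchy–Schwarz inequality gives
$$|\langle r_k,u\rangle_n|\le A\Big(\sum_\Gamma\Delta_\Gamma\Big)^{1/2}.$$
The decreases at all depths sum to at most $\|y\|_n^2$. Hence some $k<K$ satisfies $|\langle r_k,u\rangle_n|\le A\|y\|_n/\sqrt K$.

Finally,
$$\langle r_k,u\rangle_n=\|u-\Pi_ku\|_n^2+\langle\varepsilon,u-\Pi_ku\rangle_n .$$
The last term has absolute value at most $|\langle\varepsilon,u\rangle_n|+2^Kb\sup_B|\langle\varepsilon,\mathbf 1_B\rangle_n|$, which is $o_p(1)$ by (F2). Therefore
$$\|u-\Pi_Ku\|_n^2\le\|u-\Pi_ku\|_n^2\le A\sqrt{\mathbb E[y^2]/K}+o_p(1).$$
Choosing $K$ large shows that CART resolves $u$. ∎
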